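# State Space Approximation of the Continuized-HiPPO Operator: Sharp Asymptotics of the State Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Continuized-HiPPO (CHIP) operator of Takabatake and Yaguchi defines a state space model on $L^2[0,N]$ whose trapezoidal discretization is the $N$-state HiPPO model. We determine how many states a linear time-invariant model needs to reproduce it. The error $\varepsilon$ is the $L^2$ distance between convolution kernels, in the worst case over unit readouts. As $N\to\infty$, with $\varepsilon$ bounded away from $1$ and $\log(1/\varepsilon)=o(N^2)$, the answer is
$$\Big(\tfrac{2\sqrt2}{\pi}+o(1)\Big)N\sqrt{\log(1/\varepsilon)}.$$
If also $\varepsilon\to0$, choosing the state matrix separately for each readout does not lower the constant. Requiring real eigenvalues raises it by exactly a factor $\pi/2$. With $N$ states and a fixed state matrix, the best possible error tends to $e^{-\pi^2/8}\approx0.29$, while the error of the HiPPO matrix tends to $1$.

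## 1. Introduction

Many architectures for long sequences are built from a linear differential equation. Examples include the Linear State Space Layer (LSSL) (Gu et al., 2021), S4 (Gu et al., 2022b) and S4D (Gu et al., 2022a). Their cost grows with the state dimension, and their performance depends on the state matrix. The standard choice of this matrix is HiPPO (Gu et al., 2020).

Recently, Takabatake & Yaguchi (2026) replaced the index of the HiPPO state by a continuous variable and obtained the Continuized-HiPPO (CHIP) operator. They showed that the HiPPO model is its discretization by the trapezoidal rule with unit step. They also derived an inverse law for the eigenvalues of the normal part, and a formula for the convolution kernel in terms of a Bessel function.

The trapezoidal rule is only one way to return to finite dimensions. We ask how far it can be improved when every finite-dimensional linear model is allowed, and we answer with lower bounds and matching constructions.

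**Contributions** We measure the $L^2$ error $\varepsilon$ of the kernel in the worst case over unit readouts. Let $N\to\infty$, with $\varepsilon$ bounded away from $1$ and $\log(1/\varepsilon)=o(N^2)$.

- We show that asymptotically $\frac{2\sqrt2}{\pi}N\sqrt{\log(1/\varepsilon)}$ states are necessary and sufficient. The construction damps a set of frequencies of which half are equally spaced and half follow the inverse law.
- When $\varepsilon\to0$, we construct a single readout that needs this many states even if all matrices are learnable.
- We show that real eigenvalues cost a factor $\pi/2$. We also find the number of states that HiPPO matrices need.

In addition, we show that the continuous-time kernels of the explicit Bessel layer of Takabatake and Yaguchi are dense in $L^2(0,\tau)$ if and only if $\tau\le\pi^2/4$.

## 2. Background

### 2.1. LSSL and the HiPPO Matrix

An *$M$-state model* is a system $h'=Ah+Bv$, $y=Ch$, $h(0)=0$, with $A\in\mathbb C^{M\times M}$, $B\in\mathbb C^{M\times1}$ and $C\in\mathbb C^{1\times M}$. Its convolution kernel is $Ce^{tA}B$.

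The HiPPO pair $(A_M^{\rm hippo},B_M^{\rm hippo})$ is indexed by $0\le i,j<M$. It has $B_i=\sqrt{2i+1}$, and $A$ is lower triangular with $A_{ii}=-(i+1)$ and $A_{ij}=-B_iB_j$ for $i>j$.

### 2.2. Continuized-HiPPO Operator

CHIP is the model on $L^2[0,N]$ given by
$$\mathcal A[f](x)=-\sqrt{2x+1}\int_0^x\sqrt{2\xi+1}\,f(\xi)\,d\xi-\tfrac12f(x),\qquad \mathcal B[a](x)=a\sqrt{2x+1}.$$
For a readout $c\in L^2[0,N]$, its kernel is (Takabatake & Yaguchi, 2026, Theorem 6.1)
$$k_c(t)=e^{-t/2}\int_0^Nc(x)\sqrt{2x+1}\,J_0\big(2\sqrt{t(x^2+x)}\big)\,dx .$$

The Hankel transform $\mathcal Hg(t)=\int_0^\infty g(y)J_0(2\sqrt{ty})\,dy$ is a unitary involution of $L^2(0,\infty)$. It is the Fourier transform of radial functions on the plane:
$$\int_{\mathbb R^2}g(|\mathbf x|^2)e^{-2i\mathbf x\cdot\mathbf w}d\mathbf x=\pi\,\mathcal Hg(|\mathbf w|^2).\tag{1}$$
Put $L=N^2+N$ and substitute $c(x)=\sqrt{2x+1}\,g(x^2+x)$. Then
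$$k_c=e^{-t/2}\,\mathcal Hg,\qquad \operatorname{supp}g\subset[0,L],\qquad\|g\|=\|c\|.\tag{2}$$

### 2.3. Approximation Error and State Dimension

We compare kernels in $L^2(0,\infty)$. This distance is the supremum of the difference between the two outputs, over all times and all inputs of unit energy.

**Definition 2.1.** *The error of a pair $(A,B)$ is*
$$E(A,B)=\sup_{\|c\|\le1}\ \inf_C\ \|k_c-Ce^{tA}B\|_{L^2(0,\infty)} .$$
*We write $M_{\rm fix}(N,\varepsilon)$ for the least dimension of a pair with $E(A,B)\le\varepsilon$. We write $M_{\rm learn}(N,\varepsilon)$ for the least $M$ such that each $k_c$ with $\|c\|\le1$ is within $\varepsilon$ of the kernel of some $M$-state model.*

Clearly $M_{\rm learn}\le M_{\rm fix}$, and $C=0$ gives $E\le1$. Throughout, we use
$$T=2\log(1/\varepsilon),\qquad R=\sqrt{LT},\qquad\Omega=\sqrt{L/T}.$$
Our asymptotic results concern the regime
$$N\to\infty,\qquad\varepsilon=\varepsilon_N\le\varepsilon_0<1,\qquad\log(1/\varepsilon)=o(N^2),\tag{$*$}$$
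where $\varepsilon_0$ is fixed. It includes both constant errors and errors such as $e^{-N}$.

## 3. Related Work

### 3.1. Limits of HiPPO Models

Takabatake & Yaguchi (2026) prove that the skew-symmetric parts of HiPPO and CHIP differ by $o(N^2)$ in operator norm. They compare the kernels numerically and observe a phase shift, but give no error bound for the kernels. Our results are consistent with their theorems.

Yu et al. (2024) compare the HiPPO model with its normal part and show that the transfer functions do not converge uniformly. Equally spaced frequencies and inverse-law frequencies were proposed separately, as S4D-Lin and S4D-Inv, by Gu et al. (2022a). We are not aware of earlier bounds on the number of states needed to approximate CHIP.

### 3.2. State Dimension and Rational Approximation

The number of states needed for a given kernel has been studied for delays (Glover et al., 1990; François et al., 2025) and for power-law memory (Li et al., 2022; Song, 2026). Ran-Milo et al. (2024) separate real from complex diagonal models. Our factor $\pi/2$ concerns arbitrary matrices with real eigenvalues.

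General upper bounds for Gramians use rational functions that are small on the spectrum or the numerical range (Baker et al., 2015; Beckermann & Townsend, 2017). For CHIP, the spectrum is one point and the numerical range has diameter of order $N^2$, while the state dimension turns out to be of order $N$.

### 3.3. Model Spaces and Time–Frequency Counting

Our proofs use several classical ideas. The Volterra operator corresponds to the model space of a singular inner function (Sarason, 1965). Finite-dimensional models correspond to Blaschke products, with the orthonormal realizations of Takenaka and Malmquist (Heuberger et al., 2005). Comparing inner functions through their phases is central in Makarov & Poltoratski (2005), and counting dimensions by time–frequency area goes back to Landau & Pollak (1962).

Proposition 4.2 uses the standard dimension argument for Kolmogorov widths. Theorem 4.5 combines the winding number argument of rational approximation (Trefethen, 1981) with Hankel operators. Baratchart et al. (2016) used Hankel operators for lower bounds in $H^2$.

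## 4. Optimal State Dimension

### 4.1. Results

**Theorem 4.1.** *Under $(*)$,*
$$M_{\rm fix}(N,\varepsilon)\sim\frac2\pi R\sim\frac{2\sqrt2}{\pi}N\sqrt{\log(1/\varepsilon)} .$$
*If also $\varepsilon\to0$, then $M_{\rm learn}(N,\varepsilon)\sim\frac2\pi R$.*

*Proof.* Combine Proposition 4.2, Theorem 4.4 and Theorem 4.5 below. □

The constant has a heuristic explanation. CHIP retains a frequency $\nu$ for a time $L/\nu^2$, and the factor $e^{-t/2}$ makes times after $T$ irrelevant. The region $0\le t\le\min(T,L/\nu^2)$ has area $4R$, and each state covers an area $2\pi$.

### 4.2. Lower Bound for Fixed Matrices

The first lower bound is not asymptotic, and it applies to every linear family of kernels.

**Proposition 4.2.** *For all $N,M\ge1$ and every subspace $S\subset L^2(0,\infty)$ of dimension at most $M$,*
$$\sup_{\|c\|\le1}\operatorname{dist}(k_c,S)\ge\exp\Big(-\frac{\pi^2(M+1)^2}{8(N^2+N)}\Big).$$
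*In particular, $M_{\rm fix}(N,\varepsilon)\ge\frac2\pi R-1$ for all $\varepsilon\in(0,1)$.*

*Proof.* This is given in Appendix B.

### 4.3. A Matching Construction

**Definition 4.3.** *Let $M$ be a multiple of $4$ and let $0<\alpha<1$. Let $\xi_1,\dots,\xi_M$ be the numbers*
$$\pm\frac{4n-2}{M},\qquad\pm\frac{M}{4n-2}\qquad(n=1,\dots,M/4),$$
*and put $\lambda_j=\Omega\,\dfrac{\alpha+i\xi_j}{1+i\alpha\xi_j}$. The Lin–Inv pair is*
$$B_j=\sqrt{2\operatorname{Re}\lambda_j},\qquad A_{jk}=-\begin{cases}B_jB_k&(j>k)\\ \lambda_j&(j=k)\\0&(j<k).\end{cases}\tag{3}$$

The parameter $\alpha$ controls the damping. At $M=\frac2\pi R$, the undamped frequencies $\Omega\xi_j$ are
$$\pm\frac{(2n-1)\pi}{T}\qquad\text{and}\qquad\pm\frac{N^2+N}{(2n-1)\pi}.$$
The second family consists of the largest frequencies of the skew-symmetric part of CHIP (Takabatake & Yaguchi, 2026, Proposition 5.2).

Since $A+A^*=-BB^*$, the matrix $A$ is normal plus rank one, as in S4. The same identity shows that the coordinates of $e^{tA}B$ are orthonormal, so the best $C$ satisfies $\|C\|\le\|c\|$. The eigenvalues come in conjugate pairs, so a real pair of the same dimension spans the same kernels.

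**Theorem 4.4.** *For every $\delta\in(0,1)$ there is $\alpha\in(0,1)$ with the following property. Under $(*)$ and for large $N$, every Lin–Inv pair with this $\alpha$ and with $M\ge(1+\delta)\frac2\pi R$ satisfies $E(A,B)\le\varepsilon$.*

*Proof.* This is given in Appendix C.

### 4.4. Lower Bound for Learnable Matrices

When the eigenvalues are learnable, the kernel has twice as many free parameters. One might therefore expect half as many states to suffice. The next theorem rules this out.

**Theorem 4.5.** *Fix $\delta\in(0,1)$, and assume $(*)$ and $\varepsilon\to0$. For large $N$ there is a real readout with $\|c\|\le1$ such that*
$$\|k_c-Ce^{tA}B\|>\varepsilon$$
*for every model with at most $(1-\delta)\frac2\pi R$ states.*

*Proof.* This is given in Appendix D.

### 4.5. Limiting Error at Proportional Dimension

**Corollary 4.6.** *If $N\to\infty$ and $M/N\to\rho\in(0,\infty)$, then the infimum of $E(A,B)$ over $M$-state pairs tends to $e^{-\pi^2\rho^2/8}$.*

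*Proof.* Proposition 4.2 gives the lower bound. For fixed $\varepsilon\in(e^{-\pi^2\rho^2/8},1)$ we have $\frac2\pi\sqrt T<\rho$. Theorem 4.1 then gives $M_{\rm fix}(N,\varepsilon)\le M$ for large $N$. □

## 5. Analysis of Models with Real Eigenvalues

A real quadrature rule for $\int_0^x$ that uses only nodes in $[0,x]$ produces a real triangular matrix, which has real eigenvalues. For such matrices, one number decides whether the error is below $\varepsilon$. Let $-\lambda_j$ run over the negative eigenvalues of $A$, with multiplicity, and put
$$Q(A)=\frac1L\sum_j\frac{2\lambda_j}{1+T\lambda_j^2/L}=\frac1R\sum_j\frac{2\Omega\lambda_j}{\Omega^2+\lambda_j^2}.\tag{4}$$

**Theorem 5.1.** *Fix $\delta\in(0,1)$ and $\Lambda>0$. Under $(*)$, the following hold for large $N$.*

*(a) If all eigenvalues of $A$ are negative, $(A,B)$ is controllable and $Q(A)\ge1+\delta$, then $E(A,B)\le\varepsilon$.*

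*(b) There is a real readout with $\|c\|\le1$ such that $\|k_c-Ce^{tA}B\|>\varepsilon$ for every model that has real eigenvalues, at most $\Lambda R$ states and $Q(A)\le1-\delta$.*

*Proof.* This is given in Appendix E.

**Corollary 5.2.** *Assume $(*)$. If $A$ is required to have real eigenvalues, then $M_{\rm fix}$ and $M_{\rm learn}$ are both asymptotic to $R\sim\sqrt2\,N\sqrt{\log(1/\varepsilon)}$.*

*Proof.* Each term of the last sum in (4) is at most $1$, so $Q(A)\le M/R$. Equality holds for the pair (3) with all $\lambda_j=\Omega$, which is the classical Laguerre model. Apply Theorem 5.1. □

## 6. Comparison with the Original HiPPO Matrix

The eigenvalues of $A_N^{\rm hippo}$ satisfy $\sum_j2\lambda_j=L$. Thus the first expression in (4) equals $1$ at $T=0$ and is smaller than $1$ for every $T>0$. In this sense HiPPO lies exactly at the threshold where approximation begins.

**Corollary 6.1.**

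*(a) As $N\to\infty$, $E(A_N^{\rm hippo},B_N^{\rm hippo})\to1$.*

*(b) For fixed $\varepsilon\in(0,1)$, the least $M$ with $E(A_M^{\rm hippo},B_M^{\rm hippo})\le\varepsilon$ is asymptotic to $N\sqrt{(e^T-1)/T}$.*

*(c) Under $(*)$, the least $M$ with $E(\Delta A_M^{\rm hippo},B_M^{\rm hippo})\le\varepsilon$ for some time scale $\Delta>0$ is asymptotic to $\mu R$, where $\mu=\min_{x>0}\sqrt{e^x-1}/x\approx1.243$.*

*Proof.* The HiPPO pair satisfies $A+A^*=-BB^*-I$. A left eigenvector orthogonal to $B$ would therefore have an eigenvalue with real part $-\frac12$. The eigenvalues are $-1,\dots,-M$, so the pair is controllable.

The function $2y/(1+y^2)$ has total variation $2$ on $[0,\infty)$. Comparing (4) with an integral gives
$$\Big|Q(\Delta A_M^{\rm hippo})-\frac1x\log\Big(1+\frac{x^2M^2}{R^2}\Big)\Big|\le\frac2R,\qquad x=\Delta T .$$
The logarithmic term increases with $M$ and equals $1$ at $M/R=\sqrt{e^x-1}/x$. Taking $x=T$ in Theorem 5.1 proves (b). Part (a) follows because $(e^T-1)/T>1$ for every $T>0$.

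For the upper bound in (c), take the minimizing $x$. For the lower bound, fix $\nu<\mu$. The function $x^{-1}\log(1+x^2\nu^2)$ is less than $1$ and tends to $0$ at both ends of $(0,\infty)$. Its supremum is thus less than $1$, and Theorem 5.1(b) applies to all $\Delta$ at once. □

**Remark 6.2.** Takabatake and Yaguchi drive CHIP by a filtered input, with transfer function $(p+\frac12)/(p+1)$. Expressed in terms of this input, the HiPPO model has its eigenvalue $-1$ replaced by $-\frac12$. This changes $Q$ by at most $1/R$, so (a) and (b) are unchanged.

*Table 1.* Number of states divided by $N\sqrt{\log(1/\varepsilon)}$, in the limit $(*)$, for a fixed pair $(A,B)$.

| State matrix | Limit |
|---|---|
| Arbitrary | $2\sqrt2/\pi\approx0.900$ |
| Real eigenvalues | $\sqrt2\approx1.414$ |
| HiPPO with the best time scale | $\sqrt2\,\mu\approx1.757$ |

## 7. The Layer Based on the Explicit Kernel

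Takabatake & Yaguchi (2026, Appendix A) also build a layer by sampling the Bessel formula at integer $x$. Before time is discretized, its kernels are linear combinations of
$$\phi_n(t)=e^{-t/2}J_0\big(2\sqrt{t(n^2+n)}\big),\qquad n=0,1,2,\dots$$
At this fixed time scale, the error $e^{-\pi^2/8}$ remains even with infinitely many terms.

**Theorem 7.1.** *The span of $\{\phi_n\}_{n\ge0}$ is dense in $L^2(0,\tau)$ if and only if $\tau\le\pi^2/4$. Its closure $S$ in $L^2(0,\infty)$ satisfies*
$$\liminf_{N\to\infty}\ \sup_{\|c\|\le1}\operatorname{dist}(k_c,S)\ge e^{-\pi^2/8}.$$

*Proof.* This is given in Appendix F.

By contrast, the HiPPO kernels of all sizes span $e^{-t},e^{-2t},\dots$, and this span is dense in $L^2(0,\infty)$.

## 8. Conclusion

We found the sharp asymptotic state dimension of CHIP for arbitrary matrices, for matrices with real eigenvalues, and for HiPPO matrices. With $N$ states, the limiting error of the trapezoidal discretization can be improved from $1$ to $e^{-\pi^2/8}$, and no fixed pair $(A,B)$ does better.

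Our upper bounds are asymptotic and give no explicit threshold for $N$. We did not determine $M_{\rm learn}$ for fixed $\varepsilon$ and unrestricted eigenvalues, nor did we treat $\log(1/\varepsilon)\gtrsim N^2$. The results concern worst-case approximation, and it remains to be tested whether the Lin–Inv pair helps in training.

## A. Reduction to the Unit Disk

Let $H^2$ be the Hardy space of the unit disk $\mathbb D$, with the measure $d\theta/2\pi$ on the circle $\mathbb T$. For an inner function $b$, put $K_b=H^2\ominus bH^2$. We write points as $z=e^{-s+i\theta}$, and we set
$$w(\theta)=\frac1{1+|\cos\theta|},\qquad\kappa=\frac1{4\Omega}.$$
The function $w$ is Lipschitz and satisfies $\frac12\le w\le1$. Note that $2\kappa R=T/2$.

Under $(*)$ we have $T\ge T_0$ for a constant $T_0>0$. Moreover $\kappa\to0$, $R\to\infty$ and $T=o(R)$. We call a quantity *negligible* if it is $O(e^{-c_0R})$ for some $c_0>0$. Such a quantity is $o(\varepsilon^2)$. Constants may depend on the fixed parameters, but never on $N$ or on the model.

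Let $\hat f$ denote the Laplace transform. The map
$$(Uf)(z)=\frac{\sqrt{2\Omega}}{1+z}\,\hat f\Big(\Omega\frac{1-z}{1+z}\Big)$$
is unitary from $L^2(0,\infty)$ onto $H^2$, since it sends the Laguerre functions of rate $\Omega$ to the monomials $(-z)^j$. Define
$$\Theta(z)=\exp\Big(-R\frac{1+z}{1-z}\Big),\qquad\sigma(z)=z-\frac{\kappa(1+z)^2}{1+\kappa(1+z)},\qquad(VF)(z)=\frac{F(\sigma(z))}{1+\kappa(1+z)}.$$

**Lemma A.1.**

*(a) The operator $V$ is a self-adjoint contraction, and*
$$\{Uk_c:\|c\|\le1\}=\{VF:F\in K_\Theta,\ \|F\|\le1\}.$$

*(b) Let $-\lambda_j$ be the eigenvalues of $A$ in the open left half-plane, with multiplicity. Put*
$$b_A(z)=\prod_j\frac{z-a_j}{1-\bar a_jz},\qquad\bar a_j=\frac{\Omega-\lambda_j}{\Omega+\lambda_j}.$$
*Then $U$ maps every square-integrable kernel $Ce^{tA}B$ into $K_{b_A}$. If all eigenvalues lie in the open left half-plane and $(A,B)$ is controllable, these kernels fill $K_{b_A}$.*

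*Proof.* (a) Multiplication by $e^{-t/2}$ replaces the Laplace variable $p=\Omega\frac{1-z}{1+z}$ by $p+\frac12$. This replaces $z$ by $\sigma(z)$, and substitution shows that $U$ carries the multiplication to $V$.

The Laplace transform of $J_0(2\sqrt{ty})$ is $p^{-1}e^{-y/p}$. Hence $\widehat{\mathcal Hg}(p)=p^{-1}\hat g(1/p)$. Translating $g$ by $L$ multiplies this by $e^{-L/p}=\Theta(z)$, so $U\mathcal H$ maps $L^2[L,\infty)$ onto $\Theta H^2$. It therefore maps $L^2[0,L]$ onto $K_\Theta$, and (2) gives the claim.

(b) A square-integrable kernel is a combination of the functions $t^le^{-\lambda_jt}$, with $l$ below the multiplicity of $-\lambda_j$. Since $Ue^{-\lambda_jt}$ is a multiple of $(1-\bar a_jz)^{-1}$, the images of these functions span $K_{b_A}$. The last claim follows by counting dimensions. □

We use two formulas repeatedly. For $s>0$,
$$-\log|\Theta(z)|=\frac{R\sinh s}{\cosh s-\cos\theta}\ge R\,w(\theta)\tanh s.\tag{5}$$
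Next, $\sigma$ maps $\overline{\mathbb D}$ into itself. Uniformly for $|s|\le1$, we have $\log(\sigma(z)/z)=-\kappa(2+z+z^{-1})+O(\kappa^2)$. Thus $\sigma(z)=e^{-s'+i\theta'}$ with
$$s'=s+2\kappa(1+\cosh s\cos\theta)+O(\kappa^2),\qquad\theta'=\theta+O(\kappa).\tag{6}$$

The next lemma produces the readouts for our lower bounds.

**Lemma A.2.** *Let $u>0$. Let $f$ be analytic near $\{|z|\le e^u\}$, with real Taylor coefficients and $\|f\|=1$. Then there is a real readout with $\|c\|\le1$ and*
$$\|Uk_c-Vf\|\le\max_{|z|=e^{-u}}|\Theta(z)f(1/z)|.$$

*Proof.* Let $F$ be the projection of $f$ onto $K_\Theta$. It corresponds to truncating the real function $\mathcal HU^{-1}f$ to $[0,L]$, so $VF=Uk_c$ for a real $c$ with $\|c\|\le1$. We have
$$\|V(f-F)\|\le\|f-F\|=\sup_{\|h\|\le1}|\langle\Theta h,f\rangle| .$$
The inner product is the mean of $\Theta(z)h(z)f(1/z)$ over $\mathbb T$. This equals its mean over $|z|=e^{-u}$, where the mean of $|h|$ is at most $1$. □

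Let $b_M$ be the Blaschke product of the $M$-state Lin–Inv pair. Its zeros are $re^{i\varphi_j}$, where $r=\frac{1-\alpha}{1+\alpha}$ and $\tan(\varphi_j/2)=\xi_j$. It does not depend on $\Omega$, and it has real Taylor coefficients.

**Lemma A.3.** *For every $\delta\in(0,1)$ there are $\alpha\in(0,1)$ and $\eta\in(0,1)$, with $e^\eta<1/r$, such that for all large $M$*
$$1-\delta\le\frac{-\log|b_M(e^{-s+i\theta})|}{\frac\pi2M\,w(\theta)\,s}\le1+\delta\qquad(0<|s|\le\eta).$$

*Proof.* The odd function $\int_0^\varphi w$ equals $\tan(\varphi/2)$ on $[0,\pi/2]$ and $2-\cot(\varphi/2)$ on $[\pi/2,\pi]$. It sends the $\varphi_j$ to the midpoints of $M$ equal subintervals of $[-2,2]$. Their empirical distribution therefore tends to $\frac14w(\varphi)d\varphi$.

It follows that
$$\frac1M\frac{zb_M'(z)}{b_M(z)}=\frac1M\sum_j\frac{(1-r^2)z}{(z-re^{i\varphi_j})(1-re^{-i\varphi_j}z)}$$
converges locally uniformly on $r<|z|<1/r$. On $\mathbb T$, the limit is $\frac\pi2$ times the Poisson integral of $w$ at radius $r$.

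Choose $r$ so that this Poisson integral is within a factor $1\pm\delta/2$ of $w$. By continuity, there is $\eta$ such that $\operatorname{Re}(zb_M'/b_M)$ is within a factor $1\pm\delta$ of $\frac\pi2Mw(\theta)$ for $|s|\le\eta$ and large $M$. This real part equals $-\partial_s\log|b_M|$. Integrate from $s=0$. □

## B. The Proof of Proposition 4.2

Let $j_n$ be the $n$-th positive zero of $J_0$, and recall that $j_n<n\pi$. The functions $J_0(j_n|\mathbf x|/\sqrt L)$ are Dirichlet eigenfunctions of the Laplacian on the disk of radius $\sqrt L$, with eigenvalues $j_n^2/L$. Extend the first $M+1$ of them by zero.

Let $G(\mathbf x)=g(|\mathbf x|^2)$ lie in their span, with $\|g\|=1$. Then $G\in H^1(\mathbb R^2)$. By (1) and Plancherel's theorem,
$$\int_0^\infty t\,|\mathcal Hg(t)|^2dt=\frac{\|\nabla G\|^2}{4\|G\|^2}\le\frac{\pi^2(M+1)^2}{4L}.$$
Since $|\mathcal Hg|^2dt$ is a probability measure, Jensen's inequality gives
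$$\|k_c\|^2=\int_0^\infty e^{-t}|\mathcal Hg|^2dt\ge\exp\Big(-\frac{\pi^2(M+1)^2}{4L}\Big).$$
The span has dimension $M+1$, so we can choose $g$ with $k_c\perp S$. Then $\operatorname{dist}(k_c,S)=\|k_c\|$.

For the last claim, take $S$ to be the space of square-integrable kernels of $(A,B)$ and solve for $M$. □

## C. The Proof of Theorem 4.4

We first prove a sufficient condition that is also used in Appendix E.

**Proposition C.1.** *Fix $\delta,\eta\in(0,1)$ and assume $(*)$. For large $N$, every finite Blaschke product $b$ with*
$$-\log|b(e^{-s+i\theta})|\ge(1+\delta)R\,w(\theta)\,s\qquad(0\le s\le\eta)\tag{7}$$
*satisfies $\operatorname{dist}(VF,K_b)\le\varepsilon$ for all $F\in K_\Theta$ with $\|F\|\le1$.*

*Proof.* **Step 1: a contour integral.** The distance is the supremum of $|\langle bh,VF\rangle|$ over the unit ball of $H^2$. Since $F\perp\Theta H^2$, we have $\bar F\Theta=z\tilde F$ on $\mathbb T$, with $\tilde F\in H^2$ and $\|\tilde F\|\le1$. Also, $V$ is self-adjoint and $V(bh)=(b\circ\sigma)Vh$. Therefore
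$$\langle bh,VF\rangle=\frac1{2\pi i}\oint_{\mathbb T}\frac{b(\sigma(z))}{\Theta(z)}\,G(z)\,dz,\qquad G=\tilde F\cdot Vh,\qquad\|G\|_{H^1}\le1.\tag{8}$$
The factor $(b\circ\sigma)/\Theta$ is bounded on $\mathbb T$. By density, it suffices to bound this integral for polynomials $G$ in the unit ball of $H^1$.

**Step 2: a new contour.** Put $\gamma=\delta/10$. Take a smooth function of $e^{i\varphi}\in\mathbb T$ that vanishes for $\cos\varphi\ge-\gamma/2$ and is positive elsewhere. It is the boundary real part of a function $q$ that is analytic in $\mathbb D$ and smooth on $\overline{\mathbb D}$.

Let $\psi(z)=ze^{-\beta q(z)}$, where $\beta>0$ is a constant so small that
$$\beta\|q\|_\infty\le\min(\gamma/4,\eta/2),\qquad\|\psi'\|_\infty\le e^{\delta T_0/10}.$$
A point $e^{-s+i\theta}=\psi(e^{i\varphi})$ of the curve $\Gamma=\psi(\mathbb T)$ has $s=\beta\operatorname{Re}q(e^{i\varphi})$ and $|\theta-\varphi|\le\gamma/4$. Hence there is a constant $s_0>0$ such that, on $\Gamma$:

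1. if $s>0$, then $\cos\theta<0$;
2. if $\cos\theta\le-\gamma$, then $s\ge s_0$.

The curve $\Gamma$ runs along $\mathbb T$ near $z=1$, and the integrand in (8) is analytic on $\overline{\mathbb D}\setminus\{1\}$. We may therefore replace $\mathbb T$ by $\Gamma$.

**Step 3: the size of the integrand.** By (5) and property 1, at each point of $\Gamma\setminus\{1\}$,
$$-\log|\Theta|\le Rw(\theta)\sinh s\le(1+\tfrac\delta2)Rw(\theta)s .$$
By (6), we have $0\le s'\le\eta$ and $w(\theta')=(1+O(\kappa))w(\theta)$ for large $N$. So (7) gives $-\log|b\circ\sigma|\ge(1+\frac{3\delta}4)Rw(\theta)s'$. Subtracting, we obtain
$$-\log\Big|\frac{b\circ\sigma}{\Theta}\Big|\ge Rw(\theta)\Big[\frac\delta4s+\Big(1+\frac{3\delta}4\Big)(s'-s)\Big].\tag{9}$$

If $\cos\theta\le-\gamma$, the right side is at least $R(\delta s_0/8-O(\kappa))$. This exceeds $T$ for large $N$.

If $\cos\theta\ge-\gamma$, then $w(\theta)(1+\cosh s\cos\theta)\ge\frac{1-2\gamma}{1+\gamma}\ge1-3\gamma$. By (6), for large $N$ the right side of (9) is at least
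$$\frac T2\Big(1+\frac{3\delta}4\Big)\big(1-3\gamma-O(\kappa)\big)\ge\frac T2\Big(1+\frac\delta5\Big).$$
In both cases, $|(b\circ\sigma)/\Theta|\le\varepsilon e^{-\delta T_0/10}$.

**Step 4: subordination.** The map $\psi$ sends $\mathbb D$ into itself and fixes $0$. Littlewood's subordination theorem (Duren, 1970) gives $\|G\circ\psi\|_{H^1}\le\|G\|_{H^1}$. Thus the integral over $\Gamma$ has modulus at most
$$\varepsilon e^{-\delta T_0/10}\,\|\psi'\|_\infty\,\|G\circ\psi\|_{H^1}\le\varepsilon .\qquad□$$

*Proof of Theorem 4.4.* Apply Lemma A.3 with $\delta/4$. Since $(1-\frac\delta4)(1+\delta)\ge1+\frac\delta2$, the product $b_M$ satisfies (7) with $\delta/2$ in place of $\delta$. Proposition C.1 and Lemma A.1 give $E(A,B)\le\varepsilon$. □

## D. The Proof of Theorem 4.5

After renaming $\delta$, we may assume that $\delta<\frac13$ and that the model has $M\le(1-3\delta)\frac2\pi R$ states. Let $m$ be the largest multiple of $4$ not exceeding $(1-2\delta)\frac2\pi R$. Take $\alpha$ and $\eta$ from Lemma A.3, and put $b=b_m$. Then
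$$\big|\log|b(e^{-s+i\theta})|\big|\le(1-\delta)Rw(\theta)|s|\qquad(|s|\le\eta).\tag{10}$$

**Step 1: the readout.** Fix $u\in(0,\eta]$ with $\tanh u\ge(1-\frac\delta2)u$. By (5) and (10), $|\Theta(z)b(1/z)|\le e^{-\delta Ru/4}$ on $|z|=e^{-u}$. Lemma A.2 gives a real readout $c$ such that $Uk_c$ is at negligible distance from $f=Vb$. This readout does not depend on the model.

**Step 2: properties of $f$.** We have $w(\theta)(1+\cos\theta)\le1$. By (6) and (10), on $\mathbb T$,
$$-\log|f|\le2\kappa+(1-\delta)\frac T2(1+O(\kappa)).$$
For large $N$ this gives
$$|f|\ge\varepsilon_1:=\varepsilon e^{\delta T/4}\quad\text{on }\mathbb T.$$

The curve $\sigma(\mathbb T)$ is homotopic to $\mathbb T$ in the annulus $|s|\le\eta$, where $b$ has no zeros or poles. Hence $f$ has winding number $m$.

Finally, $f$ is analytic on $|z|\le e^{\eta/2}$, and (10) bounds it there by $2e^{\eta R}$. Its Taylor coefficients therefore satisfy
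$$\sum_{l\ge j}|f_l|^2\le4e^{\eta(2R-j)}.\tag{11}$$

**Step 3: a Hankel operator.** Let $A$ be any matrix of size $M$. Put $\phi=\overline{b_A}f$ on $\mathbb T$, and let $\phi_j$ be its Fourier coefficients. Then
$$\operatorname{dist}(f,K_{b_A})^2=\sum_{j\ge0}|\phi_j|^2 .$$
We have $|\phi|\ge\varepsilon_1$. The winding number $d$ of $\phi$ satisfies $d\ge m-M\ge\frac35\delta R$ for large $N$.

A Toeplitz operator with a continuous nonvanishing symbol is Fredholm, and its index is minus the winding number of the symbol (Douglas, 1972). Applying this to $\bar\phi$, we find a subspace of $H^2$ of dimension $d$ on which $\bar\phi h\perp H^2$.

Let $P_-$ be the projection onto $L^2(\mathbb T)\ominus H^2$. On that subspace, $\|P_-(\bar\phi h)\|=\|\bar\phi h\|\ge\varepsilon_1\|h\|$. Computing the Hilbert–Schmidt norm of $h\mapsto P_-(\bar\phi h)$ in the monomial basis gives
$$\sum_{j\ge1}j|\phi_j|^2\ge d\,\varepsilon_1^2 .$$

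Since $b_A\in H^2$ has norm $1$, the Cauchy–Schwarz inequality gives $|\phi_j|^2\le\sum_{l\ge j}|f_l|^2$. By (11), the terms with $j>3R$ have a negligible sum, uniformly in $A$. Therefore
$$3R\operatorname{dist}(f,K_{b_A})^2\ge\tfrac35\delta R\,\varepsilon_1^2-o(\varepsilon^2).$$
Together with Step 1, this yields
$$\operatorname{dist}(Uk_c,K_{b_A})\ge\sqrt{\delta/5}\;e^{\delta T/4}\,\varepsilon-o(\varepsilon).$$
Since $T\to\infty$, this exceeds $\varepsilon$ for large $N$. Lemma A.1(b) completes the proof. □

## E. The Proof of Theorem 5.1

The zeros $a_j$ of $b_A$ are now real. Put
$$d_j=\frac{1-a_j^2}{1+a_j^2}=\frac{2\Omega\lambda_j}{\Omega^2+\lambda_j^2},\qquad e_j=\frac{2a_j}{1+a_j^2}.$$
Then $d_j^2+e_j^2=1$ and $\sum_jd_j=RQ(A)$. Expanding $|z-a_j|^2$ and $|1-a_jz|^2$ gives
$$-\log|b_A(e^{-s+i\theta})|=\sum_j\operatorname{artanh}\frac{d_j\sinh s}{\cosh s-e_j\cos\theta}.\tag{12}$$

*Proof of (a).* For $s\ge0$, the right side of (12) is at least $RQ(A)w(\theta)\tanh s$. So (7) holds with $\delta/2$ in place of $\delta$, and with $\eta$ depending only on $\delta$. Apply Proposition C.1 and Lemma A.1. □

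*Proof of (b).* Put $m=\lceil(1-\delta)R\rceil$ and $l=\lceil\delta R/4\rceil$. Define
$$P(z)=\gamma_l\,z^m\Big(\frac{1-z^2}2\Big)^l,$$
where $\gamma_l>0$ is chosen so that $\|P\|=1$. Then $\gamma_l^{-2}=4^{-l}\binom{2l}l\ge1/(2l+1)$. We have
$$|P(e^{-s+i\theta})|=\gamma_l\,e^{-(m+l)s}(1+\sinh^2s-\cos^2\theta)^{l/2}.$$
Using $\log(1+x)\le x$, we obtain, uniformly for $|s|\le\frac12$,
$$\frac1R\log|P|\le-\Big(1-\frac{3\delta}4\Big)s+s^2-\frac\delta8\cos^2\theta+o(1).\tag{13}$$
Below, $u>0$ is a small constant depending only on $\delta$ and $\Lambda$. We use the inequality $Ku|\cos\theta|-\frac\delta8\cos^2\theta\le2K^2u^2/\delta$.

**Step 1: the readout.** We have $w\ge1-|\cos\theta|$. By (5) and (13), on $|z|=e^{-u}$,
$$\frac1R\log|\Theta(z)P(1/z)|\le-\frac{3\delta}4u+u|\cos\theta|-\frac\delta8\cos^2\theta+O(u^2)+o(1).$$
The right side is at most $-\frac{3\delta}4u+O(u^2)+o(1)$. For small $u$, Lemma A.2 therefore gives a real readout such that $\|Uk_c-VP\|$ is negligible.

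**Step 2: the norm of $VP$.** Multiplication by $t$ is $-d/dp$ on Laplace transforms. Under $U$, it becomes
$$z^j\mapsto\frac{jz^{j-1}+(2j+1)z^j+(j+1)z^{j+1}}{2\Omega}.$$
The exponents in $P$ all have the same parity, and the squared coefficients are symmetric about $m+l$. Hence, for large $N$,
$$\int_0^\infty t\,|U^{-1}P|^2dt=\frac{m+l+\frac12}\Omega\le\Big(1-\frac\delta2\Big)T .$$
Jensen's inequality gives $\|VP\|\ge\varepsilon e^{\delta T_0/4}$.

**Step 3: $VP$ is almost orthogonal to the model.** The projection of $VP$ onto $K_{b_A}$ has norm
$$\|P_-(\overline{b_A}\,VP)\|=\sup_h\Big|\frac1{2\pi i}\oint_{\mathbb T}\frac{VP}{b_A}\,h\,dz\Big|,\tag{14}$$
where $h$ runs over the polynomials in the unit ball of $H^2$.

Move the contour to the curve $s=u|\sin\theta|$. This curve meets the real axis only at $\pm1$, so no zero of $b_A$ is crossed. On it, $|h(z)|\le(1-|z|^2)^{-1/2}$, and the integral of this bound is a finite constant depending only on $u$.

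To estimate $b_A$ on the curve, put $Y_j=d_j|\sin\theta|/(1-e_j\cos\theta)$. The Cauchy–Schwarz inequality gives $0\le Y_j\le1$. It follows that
$$Y_j=d_j|\sin\theta|+Y_je_j\cos\theta\le d_j+|\cos\theta| .$$
Since $\sinh s\le|\sin\theta|\sinh u$, the $j$-th argument of $\operatorname{artanh}$ in (12) is at most $Y_j\sinh u$. By the convexity of $\operatorname{artanh}$ on $[0,1)$ and the hypotheses on the model,
$$-\frac1R\log|b_A|\le\big(1-\delta+\Lambda|\cos\theta|\big)\operatorname{artanh}(\sinh u).$$

By (6), the bound (13) also holds for $VP$ on the curve. Since $s\ge u(1-|\cos\theta|)$, we obtain
$$\frac1R\log\Big|\frac{VP}{b_A}\Big|\le-\frac\delta4u+(\Lambda+1)u|\cos\theta|-\frac\delta8\cos^2\theta+O(u^2)+o(1).$$
The right side is at most $-\frac\delta4u+O(u^2)+o(1)$. For small $u$, the norm (14) is therefore negligible, uniformly over the models in (b).

The three steps give $\operatorname{dist}(Uk_c,K_{b_A})\ge\varepsilon e^{\delta T_0/4}-o(\varepsilon)$, which exceeds $\varepsilon$ for large $N$. Lemma A.1(b) completes the proof. □

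## F. The Proof of Theorem 7.1

By (1), the Paley–Wiener theorem for radial functions on $\mathbb R^2$ takes the following form. For $G\in L^2(0,\infty)$, the transform $\mathcal HG$ is supported in $[0,\tau]$ if and only if $G$ extends to an entire function with $|G(y)|=O(e^{2\sqrt{\tau|y|}})$.

**Density for $\tau\le\pi^2/4$.** Suppose that $h\in L^2(0,\tau)$ is orthogonal to every $\phi_n$. Put $G=\mathcal H(e^{-t/2}h)$, so that $G(n^2+n)=0$ for all $n\ge0$.

The function $x\mapsto G(x^2+x)$ is entire of exponential type at most $\pi$. It is invariant under $x\mapsto-1-x$, so it vanishes on $\mathbb Z$. It lies in $L^2(\mathbb R)$, because $\int_0^\infty|G(x^2+x)|^2dx\le\|G\|^2$. By the sampling theorem it is zero, and so $h=0$.

**Failure of density for $\tau>\pi^2/4$.** Write $\tau=(\frac\pi2+\gamma)^2$ with $\gamma>0$, and put
$$G(y)=\cos\Big(\pi\sqrt{y+\tfrac14}\Big)\,\big(\mathcal H\mathbb 1_{[0,\gamma^2]}\big)(y).$$
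This is a nonzero entire function in $L^2(0,\infty)$, and $|G(y)|=O(e^{(\pi+2\gamma)\sqrt{|y|}})$. Hence $h=e^{t/2}\mathcal HG$ is nonzero and supported in $[0,\tau]$. For every $n\ge0$,
$$\int_0^\infty h\,\phi_n\,dt=G(n^2+n)=0,$$
because $\cos(\pi(n+\frac12))=0$.

**The distance from $S$.** With the same $G$, take $g=G\mathbb 1_{[0,L]}/\|G\mathbb 1_{[0,L]}\|$ in (2). Since $h\perp S$ and $\|h\|\le e^{\tau/2}\|G\|$,
$$\operatorname{dist}(k_c,S)\ge\frac{|\langle k_c,h\rangle|}{\|h\|}\ge e^{-\tau/2}\,\frac{\|G\mathbb 1_{[0,L]}\|}{\|G\|}.$$
Let $N\to\infty$, and then let $\tau$ decrease to $\pi^2/4$. □
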